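# Sure screening under weak factors: the minimax boundary for Hilbert-embedded responses in ultrahigh dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor adjusted screening for object-valued responses relies on principal components to recover the latent factors. We determine what can be screened when the factors are too weak for this. We consider a fixed number $K$ of factors with strengths $\lambda_1\ge\dots\ge\lambda_K$, sub-Gaussian data, and $n^2\le p\le\exp(n^{1/6})$. The response lies in a closed convex subset of a Hilbert space, as univariate distributions do under the Wasserstein metric, and the Fréchet regressions are correctly specified. If the response is correlated with $r\ge1$ directions of the factor space, the smallest incremental Fréchet $R^2$ that can be surely screened over this class has order

$$
\min\left\{\frac{\log p}{n}\prod_{a=r}^K\Big(1+\frac{p}{n\lambda_a^2}\Big),\ \ \sqrt{\frac{\log p}{n}}+\frac{\sqrt{p\log p}}{n\lambda_K},\ \ 1\right\}.
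$$

This level is attained by a procedure that keeps $n$ features and knows only an upper bound on $K$. No procedure that keeps $p^{3/4}$ features improves on it. We also show that sure ranking can be impossible where sure screening succeeds. The screening guarantee extends, at a slower rate, to bounded metric spaces under covering and growth conditions.

## 1 Introduction

In imaging genetics, a few hundred subjects are genotyped at several hundred thousand loci. The outcome is often an object, such as the distribution of voxel intensities in a brain region. The loci share latent factors, ancestry among them, which also act on the outcome. The path through these factors can cancel the direct effect of a locus, and marginal screening then loses that locus.

Sure independence screening (Fan and Lv, 2008) reduces $p$ features to about $n$ while retaining the important ones. Wang (2012) and Fan, Ke and Wang (2020) adjusted screening and selection for latent factors. Xu, Cai, Shi, Guo and Hu (2026) carried factor adjustment to metric-space responses, using the global Fréchet regression of Petersen and Müller (2019). They score feature $k$ by the gain $\Delta_k$ in Fréchet $R^2$ when its idiosyncratic component is added to the factors. They prove sure screening and sure ranking at a common rate, assuming that every factor has strength of order $p$.

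That assumption leaves open how far screening can be agnostic to multicollinearity. Principal components carry no information about a factor whose strength is below order $\sqrt{p/n}$ (Baik, Ben Arous and Péché, 2005; Paul, 2007), a limit well known in genetics (Patterson, Price and Reich, 2006). Such a factor can still mask an active feature completely. Fan, Yan and Zheng (2024) develop inference for weak factors that principal components can recover. McKennan and Nicolae (2019) correct the bias of factor adjustment down to strength $p/n$. Zhu (2019) shows that entries of the common component cannot be estimated when the factors are too weak. To our knowledge, no screening boundary is known below the principal component threshold, even for a scalar response.

We make three contributions, for fixed $K$, sub-Gaussian data and $n^2\le p\le\exp(n^{1/6})$.

First, we construct a screening procedure that does not need to recover the weak factors. It discards a feature when a diversified combination of features reproduces a collection of its estimable moments.

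Second, for Hilbert-embedded responses with correctly specified regressions, we prove that this procedure attains the minimax boundary for every profile of factor strengths, including the power of $\log p$. Signals of fixed size can be screened once $\lambda_K\gg\sqrt{p\log p}/n$, which is below the principal component threshold by a factor $\sqrt{n/\log p}$. The boundary also quantifies an advantage of object-valued responses: each further factor direction seen by the response removes one term from the product in the abstract.

Third, we separate sure screening from sure ranking. Over a polynomial range of strengths, vanishing signals can be screened, yet no rule reliably ranks first a single active feature whose signal is a small constant.

Several ingredients come from elsewhere. Kong and Valiant (2018) estimated spectral moments from the triangular part of the Gram matrix when $p\gg n$, and proved lower bounds by moment matching. Our moments are a variant of theirs, computed by averaged stochastic gradient descent (Polyak and Juditsky, 1992). The comparison step borrows from synthetic controls (Abadie and Gardeazabal, 2003) and diversified projections (Fan and Liao, 2022). The analysis uses Prony's annihilating polynomials and barycentric spanners (Awerbuch and Kleinberg, 2008).

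Section 2 reviews the utility and states the assumptions. Section 3 gives the procedure and the theorems, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2 Review of the factor adjusted Fréchet utility

We observe $n$ independent copies of $(X,Y)$, where $Y$ lies in a metric space $(\Omega,d)$ and

$$
X=\mathbf Bf+u\in\mathbb R^p,\qquad f\in\mathbb R^K .
$$

The factors $f$ and the idiosyncratic components $u$ are centered and unobserved. Put $Z_0=f$ and $Z_k=(f^\top,u_k)^\top$. The global Fréchet regression $m_k(t)$ minimizes over $\omega\in\Omega$ the criterion

$$
M_k(\omega,t)=\mathbb E\big[\{1+Z_k^\top \mathrm{Cov}(Z_k)^{-1}t\}\,d^2(Y,\omega)\big].
$$

With $V_\oplus=\inf_\omega\mathbb E\,d^2(Y,\omega)$, the utility of Xu et al. (2026) is

$$
\Delta_k=\frac{\mathbb E\,d^2(Y,m_0(Z_0))-\mathbb E\,d^2(Y,m_k(Z_k))}{V_\oplus}.
$$

Feature $k$ is *active* if $\Delta_k>0$.

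We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms. The symbol $\|\cdot\|$ denotes the operator norm, or the $L^2$ norm of a random variable. Fix $\Upsilon\ge1$. The response satisfies $V_\oplus\ge1/\Upsilon$, one of (A1) and (A2), and (A3).

- **(A1)** $\Omega$ is a closed convex subset of a separable Hilbert space $\mathcal H$, and $\||Y|\|_{\psi_2}\le\Upsilon$. The regressions are correctly specified: $m_k(Z_k)=\mathbb E(Y\mid Z_k)$ for $0\le k\le p$. In this case set $\phi(y)=y$.
- **(A2)** $\Omega$ has diameter at most $\Upsilon$, and for $h\le1$ it has an $h$-net of size at most $(\Upsilon/h)^\Upsilon$. Measurable minimizers $m_k$ exist. For some $\beta\ge2$ and all $\omega,t$,
$$M_0(\omega,t)-M_0(m_0(t),t)\ge\Upsilon^{-1}d^\beta(\omega,m_0(t)).$$
In this case $\phi$ is any known map from $\Omega$ to a separable Hilbert space with $|\phi|\le\Upsilon$, for example a vector of distances to landmarks.
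- **(A3)** Either $r=0$, or $1\le r\le K$ and the $r$th singular value of $\mathbb E\{\phi(Y)f^\top\}$ is at least $1/\Upsilon$.

Assumption (A1) covers univariate distributions through their quantile functions, and covariance matrices under the Frobenius metric. Assumption (A2) does not require correct specification. We call $r$ the *response rank*. Taking $r=0$ imposes nothing, and a scalar response has $r\le1$.

The predictors satisfy the following conditions, where $p\ge\lambda_1\ge\dots\ge\lambda_K\ge1$.

- **(B1)** $\mathbb E ff^\top=I_K$, $\mathbb E fu^\top=0$ and $\mathrm{Var}(|u|^2)\le\Upsilon p$. Every linear combination $z$ of the coordinates of $(f,u)$ has $\|z\|_{\psi_2}\le\Upsilon\|z\|$.
- **(B2)** The rows of $\mathbf B$ have norm at most $\Upsilon$. The absolute row sums of $\Sigma_u=\mathrm{Cov}(u)$ are at most $\Upsilon$, and $\sigma_k^2=\mathrm{Var}(u_k)\ge1/\Upsilon$.
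- **(B3)** The $a$th largest eigenvalue of $\mathbf B^\top\mathbf B$ is at least $\lambda_a$, for $1\le a\le K$.
- **(C)** $n^2\le p\le\exp(n^{1/6})$.

Assumption (B3) replaces pervasiveness. It allows strong and undetectable factors to coexist, with no gaps between their strengths.

## 3 Methodologies

### 3.1 The screening procedure

The response enters through a finite family $\mathcal G$ of maps. Under (A1), take $\mathcal G=\{\phi\}$. Under (A2), fix a $1/n$-net as in that assumption and let $\bar y$ be a nearest net point to $y$. Then $\mathcal G$ consists of the maps

$$
y\mapsto\Big(\frac{d^2(\bar y,\omega)-d^2(\bar y,\omega')}{d(\omega,\omega')},\ \phi(y)\Big),
$$

where $\omega\ne\omega'$ range over the net.

**Algorithm 1.** The input is the sample and an integer $J\ge K$. Set

$$
N=\lfloor n/(J+2)\rfloor,\qquad \tau=\sqrt{p/N},\qquad \eta=1/(N\tau),\qquad\kappa=N^{8/5}\tau .
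$$

*Step 1: Damping.* Set aside $N$ pilot observations with design matrix $\mathbf X_0$. With $\mathbf G=\mathbf X_0\mathbf X_0^\top$, let

$$
\mathbf H=I_p-\mathbf X_0^\top\{\mathbf G+(\kappa-\lambda_{\min}(\mathbf G))I_N\}^{-1}\mathbf X_0 .
$$

*Step 2: Filtering.* Index $(J+1)N$ of the other observations by $i=1,2,\dots$, and compute recursively

$$
\widetilde X_i=X_i-\eta\sum_{l<i}(X_i^\top\mathbf HX_l)\,\widetilde X_l\in\mathbb R^p .
$$

*Step 3: Signatures.* For an observed variable $W$ and $0\le j\le J$, let

$$
\widehat T_j(k,W)=\frac1N\sum_{i=jN+1}^{(j+1)N}\widetilde X_{ik}W_i,\qquad
\widehat S_j(k,W)=\sum_{l=0}^j(-1)^l\binom jl\widehat T_l(k,W).
$$

The signature $\widehat s_k$ of feature $k$ lists $\widehat S_j(k,g(Y))$ for $0\le j\le J$ and $g\in\mathcal G$, and $\widehat S_1(k,X_l)$ for $1\le l\le p$. Let $\|\cdot\|_{\max}$ denote the largest norm of an entry.

*Step 4: Screening.* With $\mathcal P=\{\pi\in\mathbb R^p:\|\pi\|_1\le2J,\ \|\pi\|_\infty\le8J/n\}$, compute

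$$
\widehat U_k=\min_{\pi\in\mathcal P}\Big\|\widehat s_k-\sum_{l=1}^p\pi_l\widehat s_l\Big\|_{\max}.
$$

Return the set $\widehat{\mathcal M}$ of the $n$ features with the largest $\widehat U_k$.

Step 1 caps the strongest factors so that Step 2 is stable. For $j\ge1$, the statistic $\widehat S_j$ measures association through the factors only. The statistic $\widehat S_0$ also contains the idiosyncratic association. A combination $\pi^\top X$ with $\pi\in\mathcal P$ has almost no idiosyncratic part, so it cannot imitate a feature with a large $\Delta_k$. Each $\widehat U_k$ is the value of a convex program.

### 3.2 Theoretical results

Define

$$
\epsilon=\sqrt{\frac{\log p}{n}},\qquad
\rho_a=1+\frac{\sqrt{p/n}}{\lambda_a},\qquad
\Pi_r=\prod_{a=r\vee1}^K\rho_a,\qquad
\psi=\min\big\{\epsilon\,\Pi_r,\ \sqrt{\epsilon\rho_K}\big\}.
$$

**Theorem 3.1 (Sure screening).** *Assume (A3), (B1)–(B3) and (C). There is a constant $C$, depending only on $J$, $\Upsilon$ and, under (A2), $\beta$, such that with probability at least $1-Cn^{-1/5}$:*

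1. *under (A1), $\widehat{\mathcal M}$ contains every $k$ with $\Delta_k\ge C\psi^2$;*
2. *under (A2), $\widehat{\mathcal M}$ contains every $k$ with $\Delta_k\ge C\psi^{1/(\beta-1)}$.*

The theorem assumes no sparsity, and the procedure uses neither $r$ nor the strengths. The next result shows that part 1 cannot be improved, even by a rule that knows these quantities and returns a much longer list.

**Theorem 3.2 (Minimax lower bound).** *Assume (C), and let $n$ and $\Upsilon$ exceed constants depending on $K$. There is $c=c(K)>0$ with the following property. For any rule that returns at most $p^{3/4}$ features, there is a jointly Gaussian model with $\Omega=\mathbb R^{r\vee1}$, satisfying (A1), (A3) and (B1)–(B3), in which:*

- *exactly one feature $k$ is active, and $\Delta_k\ge c\min(\psi^2,1)$;*
- *the rule retains $k$ with probability at most $1/4$.*

Thus $\min(\psi^2,1)$ is the minimax screening boundary under (A1). For $r\le1$ the lower bound also holds within the Wasserstein space, since a location family is isometric to $\mathbb R$.

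**Remark 1.** The boundary has order $(\log p)/n$ exactly when $\lambda_K\gtrsim\sqrt{p/n}$. For comparison, the guarantee of Xu et al. (2026) for these responses needs $\lambda_K\asymp p$ and, under (C), $\Delta_k\gg(\log p)^{1/2}n^{-1/4}$. The boundary tends to zero exactly when $\lambda_K\gg\sqrt{p\log p}/n$, whatever the values of $K$ and $r$.

Sure ranking asks that every active feature precede every inactive one. Under weak factors this can require a much larger signal.

**Theorem 3.3 (Ranking is harder).** *Under the conditions of Theorem 3.2, for any rule that orders the features there is a model of the same kind in which:*

- *exactly one feature $k$ is active, and $\Delta_k\ge c\min(\Pi_r^4/n,1)$;*
- *the rule fails to put $k$ first with probability at least $1/3$.*

**Remark 2.** Let $p$ be polynomial in $n$, and let every strength equal $n^{-\alpha}\sqrt{p/n}$ with $0\le\alpha\le1/2$. Put $m=K-(r\vee1)+1$. Up to logarithms, the screening boundary under (A1) is

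$$
n^{-\max\{1-2m\alpha,\ 1/2-\alpha\}} .
$$

A response of full rank has $m=1$, while a scalar response has $m=K$. For $1/(4m)\le\alpha<1/2$, polynomially small signals can be screened, but sure ranking fails for signals of a constant size.

## 4 Concluding remarks

For Hilbert-embedded responses under our assumptions, the cost of latent multicollinearity in screening is an explicit function of the factor strengths and the response rank. Screening remains possible well below the strength needed to recover the factors or to rank the features.

We do not claim that the rate under (A2) or the ranking bound is sharp. We have not treated $p<n^2$ or growing $K$. Algorithm 1 runs in polynomial time, but its cost is not linear in $p$, and we have not studied its numerical performance.

## Supplementary Material

Constants $c,C>0$ may change from line to line and depend only on $J$, $\Upsilon$ and $\beta$.

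### S.1 Ancillary lemmas

In Sections S.1 and S.2 we assume that $n$ is large and that $\epsilon\rho_K\le c_0$ for a small constant $c_0$. Otherwise Theorem 3.1 is vacuous for large $C$, because $\Delta_k$ is bounded. By (C), $1/\tau\le N^{-1/2}\le C\epsilon$.

Let $\mathbb L\subset L^2$ be the span of the coordinates of $(f,u)$ for a fresh observation. Let $P_f$ be the projection onto the span of $f$. Given the pilot, define a self-adjoint operator on $\mathbb L$ by

$$
\mathcal Kz=X^\top\mathbf H\,\mathbb E(Xz).
$$

**Lemma S.1.** *With probability at least $1-Cn^{-1/5}$, the operator $\mathcal K$ has orthonormal eigenvectors $h_1,\dots,h_K$ with eigenvalues $\mu_1,\dots,\mu_K$ such that the following holds. If $P$ projects onto their span and $P^\perp=I-P$, then*

$$
c\tau/\rho_a\le\mu_a\le CN^{3/5}\tau,\qquad
\|\mathcal KP^\perp\|\le C\tau N^{-1/2},\qquad
\|\mathcal KP^\perp\|_{\rm HS}\le C\tau N^{1/2},\tag{S1}
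$$

$$
\|(I-P_f)h_a\|\le C(\mu_a^{-1/2}+\epsilon\rho_K),\qquad
\max_k\|Pu_k\|\le C\epsilon\rho_K.\tag{S2}
$$

*In particular, $\|P-P_f\|\le C(\epsilon\rho_K)^{1/2}$.*

*Proof.* Let $\Lambda$ and $\mathbf V$ hold the $K$ leading eigenvalues and eigenvectors of $\Sigma=\mathrm{Cov}(X)$. Put

$$
f^\circ=\Lambda^{-1/2}\mathbf V^\top X,\qquad u^\circ=(I-\mathbf V\mathbf V^\top)X .
$$

Weyl's inequality gives $\Lambda_{aa}\ge\lambda_a$ and $\|\mathrm{Cov}(u^\circ)\|\le\Upsilon$. Hence $\|(I-\mathbf V\mathbf V^\top)\mathbf B\|^2\le\Upsilon$. Since $u^\circ-u=(I-\mathbf V\mathbf V^\top)\mathbf Bf-\mathbf V\mathbf V^\top u$, we get $\mathbb E|u^\circ-u|^4\le C$. With (B1) and Cauchy–Schwarz, this gives $\mathrm{Var}(|u^\circ|^2)\le Cp$.

Let $F$ and $U$ be the pilot matrices with rows $f_i^\circ$ and $u_i^\circ$, so that $\mathbf G=F\Lambda F^\top+UU^\top$. With $v_0=\mathbb E|u^\circ|^2\le\Upsilon p$,

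$$
\mathbb E|UU^\top-v_0I|^2\le CN^2p=CN^{-1/5}\kappa^2,\qquad \mathbb E|F^\top F-NI|^2\le CN .
$$

By Markov's inequality, with the stated probability, $\|UU^\top-v_0I\|\le\kappa/4$ and $\|F^\top F-NI\|\le N/2$. We work on this event.

Since $F\Lambda F^\top$ is positive semidefinite and singular, $|\lambda_{\min}(\mathbf G)-v_0|\le\kappa/4$. So $\mathbf D=UU^\top+(\kappa-\lambda_{\min}(\mathbf G))I$ has spectrum in $[\kappa/2,3\kappa/2]$. Also $\|U\|^2\le C(p+\kappa)$.

Define $\mathcal Fz=\mathbb E(f^\circ z)$ and $\mathcal Uz=\mathbb E(u^\circ z)$. Then $\mathcal F\mathcal F^*=I$, $\mathcal F\mathcal U^*=0$, $\|\mathcal U\|^2\le\Upsilon$, and

$$
\mathcal K=\mathcal F^*\Lambda\mathcal F+\mathcal U^*\mathcal U-(F\Lambda\mathcal F+U\mathcal U)^*(F\Lambda F^\top+\mathbf D)^{-1}(F\Lambda\mathcal F+U\mathcal U).
$$

Woodbury's identity turns this into $\mathcal K=(\mathcal F-\mathcal E)^*\mathbf M(\mathcal F-\mathcal E)+\mathcal N$, where

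$$
\mathbf M=(\Lambda^{-1}+F^\top\mathbf D^{-1}F)^{-1},\qquad
\mathcal E=F^\top\mathbf D^{-1}U\mathcal U,\qquad
\mathcal N=\mathcal U^*(I-U^\top\mathbf D^{-1}U)\mathcal U .
$$

The bounds above give

$$
\|\mathcal E\|\le C\sqrt{N(p+\kappa)}/\kappa\le CN^{-1/2},\qquad
\|\mathcal N\|\le C(1+p/\kappa)\le C\tau N^{-1/2}.
$$

Since $U$ has rank at most $N$, also $\|\mathcal N\|_{\rm HS}\le C\sqrt p+C\tau\le C\tau N^{1/2}$.

The eigenvalues of $F^\top\mathbf D^{-1}F$ have order $N/\kappa$. The $a$th eigenvalue of $\mathbf M$ therefore lies between $c\tau/\rho_a$ and $CN^{3/5}\tau$. The singular values of $\mathcal F-\mathcal E$ lie in $[1/2,2]$, and $\|\mathcal N\|\le Cc_0\tau/\rho_K$. Take $\mu_a$ to be the $a$th largest eigenvalue of $\mathcal K$. Weyl's inequality gives the first two claims of (S1), and the Eckart–Young theorem gives the third.

Fix $a$ and put $y=\mathbf M(\mathcal F-\mathcal E)h_a/\mu_a$. Then $h_a=(\mathcal F-\mathcal E)^*y+\mathcal Nh_a/\mu_a$. Applying $\mathcal F$ shows that $y=\mathcal Fh_a$, so $|y|\le1$. It follows that

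$$
\|h_a-y^\top f^\circ\|\le C\epsilon\rho_K,\qquad
y^\top\Lambda^{-1}y\le y^\top\mathbf M^{-1}y=\frac{\langle h_a,(\mathcal K-\mathcal N)h_a\rangle}{\mu_a^2}\le\frac2{\mu_a}.
$$

Now $(I-P_f)y^\top f^\circ=y^\top\Lambda^{-1/2}\mathbf V^\top u$, which proves the first part of (S2).

For the second part, $\lambda_K|\mathbf V^\top e_l|^2\le\Sigma_{ll}\le C$ for every $l$. By (B2),

$$
|\mathbb E(u_k\,y^\top f^\circ)|\le\lambda_K^{-1/2}|\mathbf V^\top\Sigma_ue_k|\le C/\lambda_K\le C\epsilon\rho_K .
$$

Finally, $\mu_a^{-1}\le C\epsilon\rho_K$, and $\|P-P_f\|=\|(I-P_f)P\|$ for projections of equal finite rank. ∎

On the event of Lemma S.1, $\eta\mu_a\le CN^{-2/5}<1$. Define

$$
\theta_a=1-(1-\eta\mu_a)^N\in[c/\rho_a,1],\qquad \alpha_a=\theta_a\tau/\mu_a\in(0,1].
$$

**Lemma S.2.** *Given a pilot in that event, the following holds with probability at least $1-1/p$. For all $v\in\mathbb R^p$ with $\|v\|_1\le2J+1$, all $0\le j\le J$, and all $W\in\{g(Y):g\in\mathcal G\}\cup\{X_1,\dots,X_p\}$, the variable $x=v^\top X$ satisfies*

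$$
\Big|\sum_kv_k\widehat S_j(k,W)-\mathbf 1_{j=0}\,\mathbb E(WP^\perp x)-\sum_{a=1}^K\alpha_a\theta_a^j\langle x,h_a\rangle\,\mathbb E(Wh_a)\Big|\le C\epsilon.\tag{S3}
$$

*Proof.* By linearity it suffices to treat $x=X_k$.

*A martingale bound.* By Pinelis (1994, Theorem 4.1), martingale differences $D_i$ in a separable Hilbert space satisfy, for $q\ge2$,

$$
\Big\|\max_j\Big|\sum_{i\le j}D_i\Big|\Big\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_i\mathbb E_{i-1}|D_i|^2\Big)^{1/2}\Big\|_{L^q}+Cq\,\big\|\max_i|D_i|\big\|_{L^q}.
$$

Suppose there are at most $n$ differences and $(\mathbb E_{i-1}|D_i|^q)^{1/q}\le q^\nu a_i$ for all $q\ge2$, with deterministic $a_i$ and $\nu\in\{1,2\}$. Taking $q=t\ge\log n$ gives, with probability at least $1-e^{-t}$,

$$
\max_j\Big|\sum_{i\le j}D_i\Big|\le C\Big(t\sum_ia_i^2\Big)^{1/2}+Ct^{1+\nu}\max_ia_i.\tag{S4}
$$

We apply (S4) at most $p^C$ times, with $t$ a large multiple of $\log p$. Thus $t\le Cn^{1/6}$.

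*The recursion.* Define elements of $\mathbb L$ by $\zeta_i=X_i^\top\mathbf HX$, $z_0=X_k$ and $z_i=z_{i-1}-\eta\widetilde X_{ik}\zeta_i$. Then $\widetilde X_{ik}$ is the linear form $z_{i-1}$ evaluated at observation $i$. Hence $\xi_i=\widetilde X_{ik}\zeta_i-\mathcal Kz_{i-1}$ is a martingale difference. With $\mathcal A=I-\eta\mathcal K$,

$$
\delta_i:=z_i-\mathcal A^iX_k=\mathcal A\delta_{i-1}-\eta\xi_i=-\eta\sum_{l\le i}\mathcal A^{i-l}\xi_l .
$$

By (S1), $\|\mathcal A^i\|\le C$ for $i\le n$. The covariance operator of $\zeta_i$ is $\mathcal K^2$. For any predictable linear map $O$ into a Hilbert space, (B1) and the inequalities of Minkowski and Hölder give

$$
(\mathbb E_{i-1}|O\xi_i|^q)^{1/q}\le Cq\,(1+\|\delta_{i-1}\|)\,\|O\mathcal K\|_{\rm HS}.\tag{S5}
$$

*Stability.* Let $\sigma$ be the first $i$ with $\|\delta_i\|>R$, where the constant $R$ is chosen below. We stop all martingales at $\sigma$.

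For the component $P\delta_i$, (S1) gives

$$
\sum_{j\ge0}\eta^2\|\mathcal A^jP\mathcal K\|_{\rm HS}^2\le\sum_a\eta\mu_a\le CN^{-2/5},\qquad
\eta\|\mathcal A^jP\mathcal K\|_{\rm HS}\le CN^{-2/5}.
$$

Apply (S4) for each $i$, with $\nu=1$. For all $i\le\sigma$ we obtain

$$
\|P\delta_i\|\le C_R(t^{1/2}N^{-1/5}+t^2N^{-2/5})\le1 .
$$

For the other component,

$$
\|P^\perp\delta_i\|^2=\|\mathcal AP^\perp\delta_{i-1}\|^2-2\eta\langle\mathcal AP^\perp\delta_{i-1},\xi_i\rangle+\eta^2\|P^\perp\xi_i\|^2 .
$$

Here $\eta\|\mathcal KP^\perp\|\le CN^{-3/2}$ and $\eta^2\|\mathcal KP^\perp\|_{\rm HS}^2\le C/N$. By (S5), the increment of $\|P^\perp\delta_i\|^2$ has conditional mean at most $(C/N)(1+\|\delta_{i-1}\|^2)$, with $C$ independent of $R$. The centered increments meet the conditions of (S4) with $\nu=2$ and $a_i=C_R/N$. Their partial sums are thus at most $C_R(\sqrt{t/N}+t^3/N)\le1$.

Combining the two components,

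$$
\|\delta_i\|^2\le2+\frac CN\sum_{l<i}(1+\|\delta_l\|^2)\qquad\text{for all } i\le\min\{\sigma,(J+1)N\}.
$$

Gronwall's inequality bounds $\|\delta_i\|$ by a constant independent of $R$. Choosing $R$ larger than this constant shows that stopping does not occur.

*The block averages.* Let $\mathcal Wz=\mathbb E(Wz)$. Bessel's inequality gives $\|\mathcal W\|_{\rm HS}\le C$. Put $\bar{\mathcal A}=N^{-1}\sum_{i=0}^{N-1}\mathcal A^i$. With $i$ running over block $j$,

$$
\widehat T_j(k,W)-\mathcal W\bar{\mathcal A}\mathcal A^{jN}X_k
=\frac1N\sum_i(\widetilde X_{ik}W_i-\mathcal Wz_{i-1})-\sum_lO_l\xi_l,
$$

where $O_l=(\eta/N)\,\mathcal W\sum_{i>l}\mathcal A^{i-1-l}$. Since $\eta\mathcal K=I-\mathcal A$, the sum in $O_l\mathcal K$ telescopes, so $\|O_l\mathcal K\|_{\rm HS}\le C/N$. Both martingales therefore meet the conditions of (S4) with $\nu=1$ and $a_i=C/N$, and both are bounded by $C\epsilon$. Taking binomial differences,

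$$
\big|\widehat S_j(k,W)-\mathcal W\bar{\mathcal A}(I-\mathcal A^N)^jX_k\big|\le C\epsilon .
$$

On $h_a$, the operators $\bar{\mathcal A}$ and $I-\mathcal A^N$ act as $\alpha_a$ and $\theta_a$. On the range of $P^\perp$, they are within $CN^{-1/2}$ of $I$ and $0$. This proves (S3). ∎

The next lemma is where the response rank enters.

**Lemma S.3.** *Let $\Gamma$ map $\mathbb R^K$ linearly into a Hilbert space, with $\|\Gamma\|\le C$. If $r\ge1$, let its $r$th singular value be at least $c$. Then there is an operator polynomial $Q(z)=I+\sum_{j=1}^KQ_jz^j$ such that $\|Q_j\|\le C\Pi_r$ and $Q(\theta_a)\Gamma e_a=0$ for every $a$.*

*Proof.* Let $L(z)=I-z\,\mathrm{diag}(\theta_a^{-1})$ and $m=K-(r\vee1)+1$. A minor of order $j$ is bounded by the product of the $j$ largest singular values. So for $|z|=1$, in any orthonormal basis, all minors of $L(z)$ of order at most $m$ are bounded by $C\Pi_r$. By Cauchy's estimate, the same holds for their coefficients.

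If $r=0$, take $Q=(\det L)I$.

Otherwise, write $v=(v_1,v_2)$ according to the leading $r$ right singular vectors of $\Gamma$ and their complement. There is a map $\Gamma^-$ with $\|\Gamma^-\|\le C$ and $\Gamma^-\Gamma v=v_1$. Partition $L$ in the same way and set

$$
\chi=\det L_{22},\qquad R_2=\mathrm{adj}(L_{22})L_{21},\qquad R_1=\chi L_{11}-L_{12}R_2,
$$

with $\chi=1$ and $R_1=L$ when $r=K$. By Cramer's rule and the bordered determinant formula, $\chi$ and the entries of $R_1,R_2$ are, up to sign, minors of $L$ of order at most $m$.

If $Lv=0$, then $R_2v_1=-\chi v_2$ and $R_1v_1=0$. Let $R$ stack $R_1-\chi I$ on top of $R_2$. Then $R(0)=0$, and $Rv_1=-\chi v$ whenever $Lv=0$. Since $L(\theta_a)e_a=0$, the polynomial $Q=\chi I+\Gamma R\,\Gamma^-$ has the required properties. ∎

### S.2 Proof of Theorem 3.1

Work on the events of Lemmas S.1 and S.2, and put $\ell_k=\max_{g\in\mathcal G}|\mathbb E\{u_kg(Y)\}|$. Every $\pi\in\mathcal P$ has $|\pi|\le4J/\sqrt n$, so

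$$
|\mathbb E\{(\pi^\top u)g(Y)\}|\le Cn^{-1/2}.\tag{S6}
$$

**Step 1: $\sum_k\ell_k^2\le C\log p$.** We have $\sum_k|\mathbb E\{u_k\phi(Y)\}|^2\le\|\Sigma_u\|\,\mathbb E|\phi(Y)|^2\le C$. This settles the case (A1).

Under (A2), the first coordinate of each $g$ is a bounded function of $\bar Y$. Its contribution to the sum is at most $C\,\mathbb E|\mathbb E(u\mid\bar Y)|^2$. For any event $A$, Jensen's inequality and sub-Gaussianity give $|\mathbb E(u\mid A)|^2\le C\log\{2/\mathbb P(A)\}$. Since $\bar Y$ takes at most $(\Upsilon n)^\Upsilon$ values, the contribution is at most $C\log n$.

**Step 2: every $k\notin\widehat{\mathcal M}$ has $\widehat U_k\le C\epsilon$.** The vectors $(P_fX_k,PX_k)$, $1\le k\le p$, span a space of dimension at most $2J$. Choose among them a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, for $\lfloor n/(4J)\rfloor$ rounds in all. At most $n/2$ features are removed.

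Let $k$ be a feature that is never removed. Averaging its representations over the rounds gives $\pi\in\mathcal P$ such that $x=X_k-\pi^\top X$ has $Px=P_fx=0$. In particular, $x=u_k-\pi^\top u$. By (S3) and (S6), $\widehat U_k\le\ell_k+C\epsilon$.

By Step 1, at most $n/2$ features have $\ell_k>C\epsilon$. Hence at most $n$ features have $\widehat U_k>C\epsilon$, which proves the claim.

**Step 3: $\widehat U_k\le C\epsilon$ implies $\ell_k\le C\psi$.** Let $\pi$ attain $\widehat U_k$. Put $v=e_k-\pi$, $x=v^\top X$ and $x_a=\langle x,h_a\rangle$. Fix $g\in\mathcal G$, and let $\Gamma e_a=\mathbb E\{g(Y)h_a\}$ and $b=\mathbb E\{g(Y)P^\perp x\}$. By (S3),

$$
\Big|\mathbf 1_{j=0}\,b+\sum_a\alpha_a\theta_a^jx_a\Gamma e_a\Big|\le C\epsilon,\qquad 0\le j\le J.\tag{S7}
$$

Next use (S3) with $j=1$ and $W=X_l$, multiply by $v_l$, and sum over $l$. This gives

$$
\sum_a\alpha_a\theta_ax_a^2\le C\epsilon.\tag{S8}
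$$

We bound $b$ in two ways. By (A3) and the bound on $\|P-P_f\|$, Lemma S.3 applies to $\Gamma$. Applying $Q_j$ to the $j$th vector in (S7), with $Q_0=I$, and summing cancels the factor terms. Hence $|b|\le C\epsilon\Pi_r$. On the other hand, (S8) gives $\alpha_a|x_a|\le C\sqrt{\epsilon\rho_K}$, so (S7) with $j=0$ gives $|b|\le C\sqrt{\epsilon\rho_K}$. Thus $|b|\le C\psi$.

It remains to replace $P^\perp x$ by $v^\top u$. Their difference is $z=v^\top u-P^\perp x=(P-P_f)x$, and

$$
z=P(v^\top u)+(I-P_f)Px+(P_f-P)z .
$$

The first term has norm at most $C\epsilon\rho_K$ by (S2). For the second, (S8) gives

$$
\frac{x_a^2}{\mu_a}=\frac{\alpha_a\theta_ax_a^2}{\tau\theta_a^2}\le C\epsilon^2\rho_K^2 .
$$

Together with (S2) and $|x_a|\le C$, this bounds the second term by $C\epsilon\rho_K$. The third term has norm at most $\|z\|/2$. Therefore $\|z\|\le C\epsilon\rho_K\le C\psi$. By (S6), $\ell_k\le C\psi$.

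**Step 4: from $\ell_k$ to $\Delta_k$.** Under (A1), $m_k(Z_k)$ is the projection onto $\Omega$ of the best linear predictor of $Y$ from $Z_k$. The predictors from $Z_k$ and $Z_0$ differ by $u_k\mathbb E(u_kY)/\sigma_k^2$. Projection is a contraction, so correct specification gives

$$
V_\oplus\Delta_k=\mathbb E|m_k(Z_k)-m_0(Z_0)|^2\le\ell_k^2/\sigma_k^2 .
$$

Steps 2 and 3 now prove part 1.

Under (A2), put $L_k(\omega)=\mathbb E\{u_kd^2(Y,\omega)\}$. Then

$$
M_k(\omega,Z_k)=M_0(\omega,f)+u_kL_k(\omega)/\sigma_k^2 .
$$

Moving $Y,\omega,\omega'$ to the net gives $|L_k(\omega)-L_k(\omega')|\le\ell_k\,d(\omega,\omega')+C/n$. Let $D=d(m_k(Z_k),m_0(f))$. Minimality of $m_k$ and the growth condition give $D^\beta\le C|u_k|(\ell_kD+1/n)$. Hence

$$
|\Delta_k|\le C\,\mathbb ED\le C\big(\ell_k^{1/(\beta-1)}+n^{-1/\beta}\big).
$$

Since $\beta\ge2$ and $\psi\ge n^{-1/2}$, we have $n^{-1/\beta}\le\psi^{1/(\beta-1)}$. This proves part 2. ∎

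### S.3 The posterior law of undetectable factors

Let $q\ge n$, $\gamma=\sqrt{n/q}$, $m\le K$ and $x_1,\dots,x_m>0$. Let $F$ be an $n\times m$ standard Gaussian matrix. Let $\mathbf L$ be an independent $q\times m$ matrix with independent $N(0,x_a/q)$ entries in column $a$. Let $\mathbf Z$ equal $F\mathbf L^\top$ plus independent standard Gaussian noise. Put $G=\mathbf Z\mathbf Z^\top$ and

$$
E_0=\{\|G-qI\|\le35\sqrt{nq}\},\qquad
R(x)=\Big\{(1+x)I-\frac{x}{q+nx}\,G\Big\}^{-1}.
$$

With $t=\gamma x$ and $\bar G=(G-qI)/\sqrt{nq}$,

$$
R(x)^{-1}=I+\frac{t^2I-t\bar G}{1+\gamma t}.
$$

On $E_0$ and for $0\le t\le1/100$, the spectrum of $R(x)$ therefore lies in $[1/2,2]$. In an eigenbasis of $G$, each diagonal entry of $R(x)$ is a smooth function of $t$. It equals one at zero, and its derivatives of each fixed order are uniformly bounded.

For distinct positive nodes $x_i$ in this range, define the Lagrange weights

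$$
\omega_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i}.
$$

They extrapolate to zero and sum to one. The mean value theorem and the interpolation remainder formula give, on $E_0$,

$$
\|R(x_i)-I\|\le C\gamma x_i,\qquad
\Big\|\sum_i\omega_i\{R(x_i)-I\}\Big\|\le C\prod_i(\gamma x_i),\tag{S9}
$$

where $C$ depends only on the number of nodes.

**Lemma S.4.** *There is $t_*=t_*(K)\le1/100$ such that, if $t=\gamma\max_ax_a\le t_*$, the law of $(\mathbf Z,F)$ is within total variation $0.05$ of the following surrogate law:*

- *$\mathbf Z$ is a standard Gaussian matrix conditioned on $E_0$;*
- *given $\mathbf Z$, the columns of $F$ are independent, and column $a$ is $N(0,R(x_a))$.*

*Proof.* Put $S=\mathrm{diag}(x_a/q)$ and $s=\|S\|$, so that $nqs^2=t^2$ and $ns\le t$. Given $F$, the columns of $\mathbf Z$ are independent $N(0,\Phi)$ with $\Phi=I+FSF^\top$.

*The marginal of $\mathbf Z$.* We use the standard second moment method. Condition $F$ on $|F|^2\le100Kn$, at a cost of $0.01$ in total variation. For independent $F,F'$ from the conditioned law, the chi-square divergence from pure noise equals

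$$
\mathbb E\det(I-FSF^\top F'SF'^\top)^{-q/2}-1 .
$$

For small $t$, the product inside the determinant has eigenvalues in $[0,1/2]$. Hence the divergence is at most

$$
\mathbb E\big(e^{qs^2|F^\top F'|^2}-1\big)\le2\big\{(1-200Kt^2)^{-K^2/2}-1\big\},
$$

which tends to zero with $t$.

Under pure noise, all singular values of $\mathbf Z$ lie within $\sqrt n+y$ of $\sqrt q$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Taking $y=4\sqrt n$ shows that $E_0$ fails with probability at most $2e^{-8}$. For small $t_*$, the two marginals are thus within $0.03$.

*The conditional law of $F$.* Put

$$
\Xi=G-q\Phi,\qquad \mathbf E=F^\top F-nI,\qquad T=(S^{-1}+nI)^{-1},\qquad T_F=(S^{-1}+F^\top F)^{-1}.
$$

The gradient in $F$ of the true log posterior is

$$
-F+\Phi^{-1}\Xi\Phi^{-1}FS=-F+\Xi FT_F-FT_FF^\top\Xi FT_F .
$$

The gradient of the surrogate log density is

$$
-F(I+qS)+GFT=-F+\Xi FT+qFS\mathbf ET .
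$$

Their difference is

$$
\Psi=\Xi F(T_F-T)-FT_FF^\top\Xi FT_F-qFS\mathbf ET .
$$

We have $\|T\|,\|T_F\|\le s$ and $\|T_F-T\|\le s^2|\mathbf E|$. Under the true law,

$$
\mathbb E(|\Xi F|^2\mid F)\le2qn\|\Phi\|^2|F|^2,\qquad
\mathbb E(|F^\top\Xi F|^2\mid F)\le2q\|\Phi\|^2|F|^4 .
$$

The variables $\|\Phi\|$, $|F|/\sqrt n$ and $|\mathbf E|/\sqrt n$ have bounded moments of each fixed order. Hence

$$
\mathbb E|\Psi|^2\le Cs^4(qn^3+q^2n^2)\le Ct^4 .
$$

For a Gaussian law $\nu$ with covariance at most $2I$, the logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\mu\|\nu)\le\int|\nabla\log(d\mu/d\nu)|^2d\mu$. Apply it given $\mathbf Z\in E_0$, and then use Pinsker's inequality. The conditional laws contribute at most $Ct^2\le0.02$ to the total variation. ∎

### S.4 Proofs of Theorems 3.2 and 3.3

Constants in this section depend only on $K$. We may assume $r\ge1$, since the class with $r=0$ contains that with $r=1$ and has the same $\Pi_r$.

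**Common construction.** Form $K+2$ blocks of $q=\lfloor p/(K+2)\rfloor\ge n$ features. Unless stated otherwise, loadings are zero and idiosyncratic components are independent standard normal variables.

Call an index $a\ge r$ *weak* if $\gamma\lambda_a\le4^{-K}t_*$, and let $m$ be the number of weak indices. Then

$$
\Pi_r\asymp\prod_{a\text{ weak}}(\gamma\lambda_a)^{-1},\qquad
\rho_K\asymp(\gamma\lambda_K)^{-1}\ \text{ if }m\ge1 .
$$

Each factor that is not weak receives its own block, with all loadings equal to $\sqrt{2(K+2)}$. Its strength is then at least $p$.

The weak factors are written $f'_j=f_{K+1-j}$ for $j\le m$. They load on one further block through the random matrix $\mathbf L$ of Section S.3. The parameter of $f'_j$ will lie between $2\lambda_{K+1-j}$ and $4^K\lambda_{K+1-j}$. For large $n$, with probability at least $0.99$, the rows of $\mathbf L$ have norm at most one and $\mathbf L^\top\mathbf L\succeq\frac12\mathbb E\,\mathbf L^\top\mathbf L$. Conditioning on this event secures (B2) and (B3) at a cost of $0.01$ in total variation.

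One more block holds the *candidate* features. The first $r-1$ coordinates of $Y$ are $f_1,\dots,f_{r-1}$. It remains to specify the candidates and the last coordinate $Y_r$. In every construction below, $Y_r$ has loadings of constant total size on $f_r,\dots,f_K$ and none on the other factors, which gives (A3). Joint Gaussianity gives (A1) and (B1), and

$$
\Delta_k=\frac{\{\mathbb E(u_kY_r)\}^2}{\sigma_k^2V_\oplus}.
$$

We also use the standard bound $\mathrm{KL}\le C|\Sigma_1-\Sigma_0|^2$ for centered Gaussian laws whose covariance matrices have spectra in $[1/2,C]$.

**Proof of Theorem 3.2.** Draw $k^*$ uniformly from the candidates, and let $\delta=c_1\min(\psi,1)$ with $c_1$ small.

Suppose first that $m\ge1$. Take $x_j=2^j\lambda_{K+1-j}$ for $j\le m$. Successive nodes have ratio at least two, so their Lagrange weights satisfy $|\omega_j|\le2^mx_1/x_j$. Set

$$
X_{k^*}=\delta\sum_j\omega_jf'_j+u_{k^*},\qquad Y_r=\frac1{2m}\sum_jf'_j+\xi .
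$$

Here $(u_{k^*},\xi)$ is a Gaussian pair independent of the other variables. Its covariance is chosen so that $X_{k^*}$ and $Y_r$ are standard normal and uncorrelated. For small $c_1$, this covariance has eigenvalues at least $1/2$. We have $\mathbb E(u_{k^*}Y_r)=-\delta/(2m)$. So $k^*$ is the only active feature, and $\Delta_{k^*}\ge c\delta^2$.

Replace the law of $(\mathbf Z,F)$ by the surrogate of Lemma S.4, and write $R_j=R(x_j)$. Given $\mathbf Z$, the sample vectors of $X_{k^*}$ and $Y_r$ are jointly Gaussian with covariance

$$
I_{2n}+\sum_j\begin{pmatrix}\delta^2\omega_j^2&\delta\omega_j/(2m)\\ \delta\omega_j/(2m)&1/(4m^2)\end{pmatrix}\otimes(R_j-I).
$$

Compare this with the same construction at $\delta=0$. By (S9) and $\sum_j\omega_j^2x_j\le Cx_1$, the divergence between the joint laws of $k^*$ and the data satisfies

$$
\mathrm{KL}\le Cn\big(\delta^4\rho_K^{-2}+\delta^2\Pi_r^{-2}\big)\le Cc_1^2\log p .
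$$

If $m=0$, then $\psi\le C\epsilon$. Take $Y_r=f_r+\xi+\delta u_{k^*}$ with $\xi$ independent standard normal. Even with the factors observed, the divergence from $\delta=0$ is $n\delta^2/2\le Cc_1^2\log p$.

In both cases, the data at $\delta=0$ are independent of $k^*$. There, the rule retains $k^*$ with probability at most $p^{3/4}/q\le p^{-1/5}$. By the data processing inequality, at the chosen $\delta$ it retains $k^*$ with probability at most

$$
\frac{\mathrm{KL}+\log2}{(\log p)/5}\le0.1 .
$$

Undoing the two approximations adds at most $0.06$. The retention probability averaged over $(k^*,\mathbf L)$ is thus below $1/4$. Some fixed $(k^*,\mathbf L)$ therefore has the claimed property. ∎

**Proof of Theorem 3.3.** Label two candidates 1 and 2. We construct two mixtures of admissible models whose data laws are within total variation $1/3$. Feature 1 is the only active feature in one mixture, and feature 2 in the other. Any rule then errs with probability at least $1/3$ in some model.

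If $m=0$, take $Y_r=f_r+\xi+c_1n^{-1/2}u_k$ with $k=1$ or $k=2$. The divergence is at most $c_1^2$, and $\Pi_r\le C$.

If $m\ge1$, let $\nu=c_1\min(\Pi_r^2/\sqrt n,1)$ and choose $2m$ nodes:

$$
x_{2j-1}=2^{2j-1}\lambda_{K+1-j}\ \ (1\le j\le m),\qquad
x_2=(1+\nu)x_1,\qquad
x_{2j}=2x_{2j-1}\ \ (2\le j\le m).
$$

Their Lagrange weights alternate in sign, starting with $\omega_1>0$. They satisfy $|\omega_1|,|\omega_2|\ge1/\nu$, and $|\omega_i|\le4^m/\nu$ for all $i$. Put

$$
\delta=\frac{\nu}{2m4^m},\qquad s_1=\delta\sum_{i\text{ odd}}|\omega_i|,\qquad s_2=\delta\sum_{i\text{ even}}|\omega_i| .
$$

Then $c\le s_1,s_2\le1/2$ and $s_1-s_2=\delta$.

In mixture $h\in\{1,2\}$, give $f'_j$ the parameter $x_{2j-2+h}$ and set

$$
v=\sum_{j=1}^m\sqrt{\delta|\omega_{2j-2+h}|}\,f'_j+\sqrt{1-s_h}\,\xi,\qquad
(X_1,X_2,Y_r)=(v,v,v)+\zeta .
$$

Here $\xi$ is independent standard normal. The vector $\zeta$ is independent Gaussian, with the same law in both mixtures. Its coordinates have variance 3, with $\mathrm{Cov}(\zeta_1,\zeta_2)=0$ and $\mathrm{Cov}(\zeta_k,\zeta_3)=s_k-1$ for $k=1,2$.

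Then $\mathbb E(u_kY_r)=s_k-s_h$ for $k=1,2$. So feature $3-h$ is the only active feature, and its utility is at least $c\delta^2$.

The data are obtained from $\mathbf Z$ and the sample vector of $v$ by a randomization common to both mixtures. Under the surrogate laws, $\mathbf Z$ has the same distribution for $h=1,2$. Given $\mathbf Z$, the sample vector of $v$ is centered Gaussian, and its two covariance matrices differ by

$$
\delta\sum_{i=1}^{2m}\omega_i\{R(x_i)-I\}.
$$

By (S9), this difference has operator norm at most $C\delta\Pi_r^{-2}$. The divergence is therefore at most $Cn\delta^2\Pi_r^{-4}\le Cc_1^2$, and the total variation is at most $0.1$ for small $c_1$. Undoing the approximations in both mixtures adds at most $0.12$, so the total is below $1/3$. ∎
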